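# Spatial Expectile Depth Does Not Characterize Probability Measures in Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial depth is known to determine the underlying probability measure. Replacing the $L_1$ loss with the $L_2$ loss yields the spatial expectile depth of Konen and Paindaveine (2022), which is defined for non-Dirac measures with a finite mean. We show that this depth does not determine the measure in any dimension $d\ge3$. Every Student distribution with $\nu\in(1,2]$ degrees of freedom whose scatter matrix has at least three distinct eigenvalues shares its depth, at every point of $\mathbb R^d$, with a continuum of asymmetric distributions. Their densities can be taken of any finite smoothness and uniformly close, in ratio, to the Student density. All our examples have infinite variance. In contrast, for $d\ge2$, a spherically symmetric measure is determined by its depth, and the depth separates finitely supported measures from each other. Finally, we prove that spatial expectile depth, unlike spatial depth, is always non-increasing along rays from its deepest point.

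*MSC 2020 subject classifications:* Primary 62H05; secondary 62G99, 35A02.

*Keywords:* Characterization problem, Geometric expectiles, Multivariate quantiles, Spatial depth, Weakly hyperbolic equations.

## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the centre of a distribution outwards, and its level sets serve as multivariate quantile contours; see Zuo and Serfling (2000). Univariate quantiles determine the distribution, so a basic question about any depth is whether it does too. The answer is positive for zonoid depth (Koshevoy and Mosler (1997)). For halfspace depth, it is positive for empirical measures (Struyf and Rousseeuw (1999)) but negative in general (Nagy (2021)).

For the spatial quantiles of Chaudhuri (1996), the question is settled. Koltchinskii (1997) proved that their vector-valued rank function determines the distribution, and Konen (2025) gave an inversion formula. González-Sanz and Konen (2026) then showed that spatial depth, which retains only the norm of the rank function, suffices.

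Konen and Paindaveine (2022) extended spatial quantiles, ranks and depth to a large class of convex loss functions $\rho$. The loss $\rho(t)=t^2$ gives the spatial expectiles of Herrmann, Hofert and Mailhot (2018), which were proposed as multivariate risk measures. Its depth is the subject of this work. Throughout, $d\ge2$, $\mathcal P_d$ is the set of non-Dirac probability measures $P$ over $\mathbb R^d$ with a finite mean $m_P$, and $Z$ has distribution $P$.

**Definition 1** (Konen and Paindaveine (2022), Section 6). *Let $\tau(y):=\|y\|I_d+yy'/\|y\|$, with $\tau(0):=0$, be the Hessian matrix of $\|y\|^3/3$. For $P\in\mathcal P_d$, put*

$$T_P(x):=\mathrm E[\tau(x-Z)],\qquad R_P(x):=2\,T_P(x)^{-1}(x-m_P).$$

*The* spatial expectile depth *of $P$ is $D_P(x):=1-\|R_P(x)\|$.*

We always have $\|R_P\|\le1$ (Theorem 4.1), so the truncation in the original definition can be omitted. For $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$, the spatial expectile of order $\alpha$ in direction $u$ is the unique solution of $R_P(x)=\alpha u$. Thus $\{D_P=1-\alpha\}$ is the expectile contour of order $\alpha$. This depth differs from the projection-based expectile depth of Cascos and Ochoa (2021).

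To our knowledge, the characterization problem for $D_P$ has not been addressed. The $L_1$ results suggest a positive answer. Our main result is that the answer is negative for every $d\ge3$, already for familiar models with a finite mean and infinite variance. Two distributions can have the same expectile contour at every order, although one is elliptical and the other is not even centrally symmetric. The cause is an oscillating perturbation near the mean that becomes available when $T_P(m_P)$ has three distinct eigenvalues.

The paper is organized as follows. Section 2 states the main result and explains its mechanism. Section 3 gives three situations in which the depth does identify the measure. Section 4 establishes monotonicity along rays, and Section 5 lists open questions. Proofs are in Appendices A to C.

## 2. Failure of characterization

Write $\langle z\rangle:=1+\|z\|$. We consider the following assumptions on a density $f$ of $P$.

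**(A1)** For some $\delta>0$ and $\nu>1$, $f$ extends holomorphically to $\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|<\delta\langle \mathrm{Re}\,z\rangle\}$, and $|f(z)|\le C\langle z\rangle^{-d-\nu}$ there.

**(A2)** For some $c>0$, $f(z)\ge c\langle z\rangle^{-d-2}$ on $\mathbb R^d$.

**(A3)** $f$ is even in each coordinate, and $\mathrm E[ZZ'/\|Z\|]$ has at least three distinct eigenvalues.

**Theorem 2.1.** *Let $d\ge3$, let $P$ have a density $f$ satisfying (A1)–(A3), and fix $k\in\mathbb N$. Then there are $\eta_0,C>0$ and pairwise distinct measures $P_\eta\in\mathcal P_d$, $\eta\in(-\eta_0,\eta_0)$, with $P_0=P$, such that*

*(i) $D_{P_\eta}(x)=D_P(x)$ for every $x\in\mathbb R^d$;*

*(ii) $P_\eta$ has a positive density $f_\eta$ of class $C^k$, with $|f_\eta-f|\le C|\eta|f$;*

*(iii) for $\eta\ne0$, $P_\eta$ is not centrally symmetric, and its spatial expectile function differs from that of $P$.*

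**Corollary 2.1.** *Let $d\ge3$, and let $\Sigma$ be positive definite with at least three distinct eigenvalues. The following measures are not determined in $\mathcal P_d$ by their depth:*

*(i) the Student distribution $t_\nu(m,\Sigma)$, for any $\nu\in(1,2]$;*

*(ii) the contaminated normal distribution $(1-\varepsilon)\mathcal N(m,\Sigma)+\varepsilon\,t_2(m,\Sigma)$, for any $\varepsilon\in(0,1)$.*

*Moreover, every probability measure over $\mathbb R^d$ that is invariant under coordinate sign changes is a weak limit of measures not determined by their depth.*

Some consequences are immediate. The population depth-versus-depth plot (Liu, Parelius and Singh (1999)) of $P$ against $P_\eta$ lies exactly on the diagonal. Central symmetry of all expectile contours does not imply central symmetry of the distribution. In the depth–outlyingness–quantile–rank paradigm of Serfling (2010), the expectile function cannot be recovered from the depth function.

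We now explain the mechanism. Let $m_P=0$. Adding to $P$ a signed measure with zero mass and zero mean adds a Hessian matrix $\nabla^2w$ to $T_P$. The depth is unchanged exactly when

$$\big\|(T_P(x)+\nabla^2w(x))^{-1}x\big\|=\big\|T_P(x)^{-1}x\big\|.\tag{1}$$

Write $T_P(0)^{-1}=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Near the origin, the leading part of the linearized equation is $(\Lambda^2x)'\nabla^2w(x)\,\Lambda x=0$. Its left-hand side multiplies $x^\gamma=\prod_ix_i^{\gamma_i}$ by

$$\chi(\gamma):=\ell_1(\gamma)\ell_2(\gamma)-\ell_3(\gamma)=\sum_{i\ne j}\lambda_i^2\lambda_j\gamma_i\gamma_j+\sum_i\lambda_i^3\gamma_i(\gamma_i-1),\tag{2}$$

where $\ell_m(\gamma):=\sum_i\lambda_i^m\gamma_i$.

No ordinary monomial of degree at least two is annihilated, so Taylor expansions suggest uniqueness. With three distinct $\lambda_i$, however, $\ell_1,\ell_2,\ell_3$ are linearly independent. Then $\chi$ has complex zeros whose coordinates all have arbitrarily large real parts. These give oscillating solutions on the positive orthant that vanish to high order on its boundary.

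The proof turns them into exact solutions of (1) near the origin, continues these to infinity, and realizes them by densities. Assumption (A2) is needed only in the last step.

## 3. The spherical, discrete and analytic cases

**Theorem 3.1.** *Let $P,Q\in\mathcal P_d$ satisfy $D_P=D_Q$. Then $P=Q$ in each of the following cases: (i) $P$ is spherically symmetric; (ii) $P$ and $Q$ are both finitely supported; (iii) $P$ and $Q$ both have densities satisfying (A1).*

In (i), $Q$ is arbitrary. Thus $t_2(0,I_d)$ is determined by its depth, whereas, for $d\ge3$, $t_2(0,\Sigma)$ is not for some $\Sigma$ arbitrarily close to $I_d$. In particular, the eigenvalue condition in (A3) cannot simply be dropped. Part (iii) shows that the densities $f_\eta$, $\eta\neq0$, cannot satisfy (A1).

## 4. Monotonicity along rays

Spatial depth may increase along a ray leaving its deepest point (Nagy (2017)), in violation of an axiom of Zuo and Serfling (2000). The quadratic loss removes this defect.

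**Theorem 4.1.** *Let $P\in\mathcal P_d$. Then $\|R_P\|\le1$ on $\mathbb R^d$, and $s\mapsto D_P(m_P+su)$ is non-increasing on $[0,\infty)$ for every $u\in\mathcal S^{d-1}$.*

Hence all regions $\{D_P\ge c\}$, $c\le1$, are star-shaped about the mean. For $d\ge3$, the two classical losses therefore behave in opposite ways. The $L_1$ depth characterizes measures but need not be monotone, and the $L_2$ depth is monotone but does not characterize them.

## 5. Perspectives for future research

We do not know whether spatial expectile depth characterizes measures in the plane, or measures with finite variance in any dimension $d\ge2$. Student distributions whose scatter matrix has exactly two distinct eigenvalues are also not covered. For the losses $\rho(t)=t^p$ with $1<p<2$, the analogue of (1) is nonlocal and our construction does not apply. It would be particularly useful to know whether one of these losses gives a depth that is both monotone and characterizing.

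## Appendix A: Proofs for Section 2

We assume (A1)–(A3), write $T=T_P$, and fix $N:=d+k+5$. Let $\mathcal O:=(0,\infty)^d$, $\pi(x):=x_1\cdots x_d$ and $\mathbf 1:=(1,\dots,1)'$. Constants $c,C>0$ may change from line to line but never depend on $\eta$.

By (A3), $m_P=0$ and $T(Ex)=ET(x)E$ for every diagonal sign matrix $E$. Also, $T(0)^{-1}=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with at least three distinct $\lambda_i>0$.

### A.1. Regularity of $T$

**Lemma A.1.** *Under (A1) alone, $T$ is real-analytic. If also $m_P=0$, there are $\kappa\in(0,1)$ and $c>0$ such that, for each real $x\ne0$, $T-\tau$ extends holomorphically to the complex ball with centre $x$ and radius $c\|x\|$, and has norm at most $C\|x\|^{-\kappa}$ there.*

*Proof.* The integral $T(x)=\int\tau(y)f(x-y)\,dy$ is holomorphic for $\|\mathrm{Im}\,x\|<\delta$, which gives the first claim.

Fix $0<\kappa<\min(1,\nu-1)$. The map $\tau$ is Lipschitz, homogeneous of degree one and smooth off the origin. Hence $e(x,z):=\tau(x-z)-\tau(x)+\sum_iz_i\partial_i\tau(x)$ satisfies

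$$\|e(x,z)\|\le C\min(\|z\|,\|z\|^2/\|x\|)\le C\|z\|^{1+\kappa}\|x\|^{-\kappa}.$$

Since $m_P=0$, for $\zeta>0$ and $O$ orthogonal we have

$$(T-\tau)(\zeta Ox)=\zeta^{d+1}\,O\Big[\int e(x,z)f(\zeta Oz)\,dz\Big]O'.$$

Take $O=\exp(hu'-uh')$, with $u=x/\|x\|$ and $h'u=0$. By (A1), the right-hand side is holomorphic and bounded by $C\|x\|^{-\kappa}$ for complex $(\zeta,h)$ near $(1,0)$. The map $(\zeta,h)\mapsto\zeta Ou$ is a biholomorphism near $(1,0)$, uniformly in $u$. This gives the second claim. ∎

### A.2. Solutions near the mean

**Lemma A.2.** *There are $\varepsilon,\eta_1>0$, a nonzero $\theta\in\mathbb R^d$, and a function $w_\eta(x)$, holomorphic for $0<|x_i|<\varepsilon$, $|\arg x_i|<1$ and $|\eta|<\eta_1$, such that $|w_\eta(x)|\le C|\eta||\pi(x)|^{N+4}$. For real $\eta$ and $x$, $w_\eta$ is real, solves (1), and satisfies*

$$w_\eta(x)=\eta\,\pi(x)^{N+4}\Big\{2\cos\Big(\sum_i\theta_i\log x_i\Big)+O(\|x\|)\Big\}\qquad(x\to0).\tag{3}$$

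*Proof. Choice of exponent.* Put $n_0:=N+4$ and $S_m:=\sum_i\lambda_i^m$. As $S_3\le S_1S_2$, the number $q_0:=(n_0^2-n_0S_3/(S_1S_2))^{1/2}$ is positive. By Vandermonde's determinant, there is $\theta\in\mathbb R^d$ with

$$\ell_1(\theta)=q_0S_1,\qquad \ell_2(\theta)=q_0S_2,\qquad \ell_3(\theta)=2n_0q_0S_1S_2 .$$

Substitution in (2) gives $\chi(n_0\mathbf 1\pm\mathrm i\theta)=0$.

*Absence of resonances.* To a monomial $x^n\zeta_1^{j_1}\zeta_2^{j_2}$ with $n\in\mathbb N^d$ and $j_1+j_2\ge1$, attach the degree $q:=|n|+j_1+j_2$ and the exponent

$$\gamma:=\alpha+\mathrm i(j_1-j_2)\theta,\qquad \alpha:=n+\{4+(j_1+j_2)N\}\mathbf 1 .$$

Let $q\ge2$. Then $\alpha\ge n_0\mathbf 1$ coordinatewise and $\alpha\neq n_0\mathbf 1$. If $j_1=j_2$, then $\chi(\gamma)>0$ by (2). Otherwise,

$$\mathrm{Im}\,\chi(\gamma)=(j_1-j_2)q_0\{S_1\ell_2(\alpha)+S_2\ell_1(\alpha)-2n_0S_1S_2\}\ne0 .$$

Moreover $\|\gamma\|\le Cq$ and $|\chi(\gamma)|\ge\ell_1(\alpha)\ell_2(\alpha)-Cq\ge cq^2-Cq$. There are finitely many monomials of each degree, so

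$$|\chi(\gamma)|\ge cq^2\qquad\text{whenever }q\ge2.\tag{4}$$

*The equation.* Let $X:=T^{-1}x$ and $Y:=T^{-2}x$. Squaring and expanding (1) gives

$$Y'(\nabla^2w)X=F(x,\nabla^2w),$$

where $F(x,W)$ is analytic near $(0,0)$ and vanishes to second order at $W=0$. By symmetry, $X_i=x_i\hat X_i$ and $Y_i=x_i\hat Y_i$, with $\hat X_i,\hat Y_i$ analytic, $\hat X_i(0)=\lambda_i$ and $\hat Y_i(0)=\lambda_i^2$. We look for

$$w_\eta(x)=\pi(x)^4\,V\big(x,\ \eta x^{N\mathbf 1+\mathrm i\theta},\ \eta x^{N\mathbf 1-\mathrm i\theta}\big),$$

where $V(x,\zeta_1,\zeta_2)$ is a power series in the monomials above.

Let $\mathcal D_{ij}$ and $\mathcal X$ multiply each monomial by $\gamma_i\gamma_j-\delta_{ij}\gamma_i$ and by $\chi(\gamma)$, respectively. Then $\partial_i\partial_jw_\eta=\pi^4(x_ix_j)^{-1}\mathcal D_{ij}V$, and the monomial $\pi^4/(x_ix_j)$ is divisible by $\pi^2$. After division by $\pi^4$, it therefore suffices to solve

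$$\mathcal XV=\sum_{i,j}(\lambda_i^2\lambda_j-\hat Y_i\hat X_j)\,\mathcal D_{ij}V+\tilde F\big(x,(\mathcal D_{ij}V)_{i,j}\big),\tag{5}$$

where $\tilde F$ is analytic near $(0,0)$ and vanishes to second order in its matrix argument.

*Fixed point.* Use the Banach algebra norm that sums the moduli of the coefficients, with weight $\varepsilon^q$ in total degree $q$. Put $V=\zeta_1+\zeta_2+\mathcal X^{-1}g$, where $g$ contains only monomials with $j_1+j_2\ge1$ and $q\ge2$. The left-hand side of (5) is $g$, and the right-hand side is a series of the same type.

By (4), the operators $\mathcal D_{ij}\mathcal X^{-1}$ are bounded uniformly in $\varepsilon$. On the ball $\|g\|\le\varepsilon$, the right-hand side of (5) thus has norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$ there is a unique fixed point.

By uniqueness, $V$ is unchanged if we conjugate its coefficients and exchange $\zeta_1$ with $\zeta_2$. Hence $w_\eta$ is real for real arguments. Finally, $|x^{N\mathbf 1\pm\mathrm i\theta}|\le C|\pi(x)|^N$ when all $|\arg x_i|<1$. This gives convergence for small $\eta$, the stated bound and (3). ∎

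### A.3. A Cauchy problem on a prescribed time interval

The next lemma is of Cauchy–Kovalevskaya type. The long lifespan of small analytic solutions of weakly hyperbolic equations is a known phenomenon; see D'Ancona and Spagnolo (1991). We prove the version we need, using the weighted norms of Nagumo (1942); see also Walter (1985).

Let $|\cdot|$ be the maximum norm and $\mathcal Y_\delta:=\{y\in\mathbb C^{d-1}:|\mathrm{Im}\,y|<\delta\}$. For $t_*<\infty$, consider on $[0,t_*)\times\mathcal Y_\delta$ the system

$$\partial_tv+a'\nabla v=e\,u,\qquad \partial_tu+b'\nabla u=\mathcal L(v,\nabla v,u)+\mathcal N(t,y,J),\tag{6}$$

where $\nabla=\nabla_y$, $J:=(v,\nabla v,\nabla^2v,u,\nabla u)$, and $\mathcal L$ is linear.

**Lemma A.3.** *Let $a,b,e$, the coefficients of $\mathcal L$, and $\mathcal N$ be bounded, continuous, holomorphic in $y$, and real at real arguments. Let $\mathcal N$ also be holomorphic in $J$ on a fixed polydisc and vanish to second order at $J=0$. Let the data at $t=0$ be bounded and holomorphic in $(y,\eta)\in\mathcal Y_\delta\times\{|\eta|<\eta_1\}$, real at real arguments, and zero at $\eta=0$.*

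*Then there is $\delta_*>0$ such that, for all small real $\eta$, (6) has a solution on $[0,t_*)\times\mathcal Y_{\delta_*}$ that is $C^1$ in $t$, holomorphic in $y$, real for real $y$, and satisfies $|J|\le C|\eta|$.*

*Proof. The domain.* After reducing $\delta$, we have $\delta\le1$ and $|\mathrm{Im}\,a|,|\mathrm{Im}\,b|\le L|\mathrm{Im}\,y|$ for some $L>0$. Put

$$h(t,y):=\delta e^{-2Lt}-|\mathrm{Im}\,y|,\qquad\Omega:=\{h>0\}.$$

Along solutions of $\dot y=a$ or $\dot y=b$ in $\Omega$, we have $\dot h\le-c_0$ almost everywhere, with $c_0:=L\delta e^{-2Lt_*}$. Followed backwards, these curves stay in $\Omega$ until $t=0$.

*Linear estimates.* For $g$ continuous on $\Omega$ and holomorphic in $y$, let $\|g\|_\alpha:=\sup_\Omega h^\alpha|g|$. This is non-increasing in $\alpha$. Let $I_ag$ solve $(\partial_t+a'\nabla)v=g$ with zero data, and define $I_b$ likewise. Integration along the curves, and Cauchy's inequality on discs of radius $h/(\alpha+1)$, give

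$$\|I_ag\|_{\alpha-1},\ \|I_bg\|_{\alpha-1}\le\frac{\|g\|_\alpha}{c_0(\alpha-1)}\quad(\alpha>1),\qquad \|\partial_ig\|_{\alpha+1}\le3(\alpha+1)\|g\|_\alpha\quad(\alpha\ge0).$$

Let $J[g]$ and $\mathcal L[g]$ correspond to $u=I_bg$ and $v=I_a(eu)$. For $\alpha\ge3$, we get $\|u\|_{\alpha-1}\le C\alpha^{-1}\|g\|_\alpha$ and $\|v\|_{\alpha-2}\le C\alpha^{-2}\|g\|_\alpha$. Consequently, with $C$ independent of $\alpha$,

$$\|J[g]\|_\alpha\le C\|g\|_\alpha,\qquad\|\mathcal L[g]\|_\alpha\le C\alpha^{-1}\|g\|_\alpha .\tag{7}$$

*Fixed point.* Fix $m\ge3$ with $C/m\le1/4$. The formal series $g=\sum_{j\ge1}\eta^jg_j$ with

$$\|g\|:=\sum_{j\ge1}\varepsilon^j\|g_j\|_{mj}<\infty$$

form a Banach algebra. By (7), $g\mapsto J[g]$ is bounded on it uniformly in $\varepsilon$, and $g\mapsto\mathcal L[g]$ has norm at most $1/4$.

Solve (6) with the given data and with the right-hand side of the second equation replaced by zero. The solution is bounded on $\Omega$, holomorphic in $\eta$ and zero at $\eta=0$. The corresponding $J^0$ and $\mathcal L^0$ thus have norm at most $C_1\varepsilon$ for $\varepsilon\le\eta_1/2$. System (6) reduces to

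$$g=\mathcal L^0+\mathcal L[g]+\mathcal N(t,y,J^0+J[g]),$$

with $\mathcal N$ expanded in powers of $J$. For small $\varepsilon$, the right-hand side maps $\{\|g\|\le2C_1\varepsilon\}$ into itself, with Lipschitz constant $1/4+O(\varepsilon)$. So there is a fixed point, and its coefficients are real for real $y$.

Put $\delta_*:=\delta e^{-2Lt_*}/2$. Then $h\ge\delta_*$ on $[0,t_*)\times\mathcal Y_{\delta_*}$. For $|\eta|\le\varepsilon\delta_*^m$, all the series converge uniformly there, solve (6), and are $O(|\eta|)$. ∎

### A.4. Continuation to infinity

**Lemma A.4.** *For small real $\eta$, there is a smooth solution $w_\eta$ of (1) on $\mathcal O$ that agrees near the origin with that of Lemma A.2 and satisfies, for every multi-index $\alpha$,*

$$|\partial^\alpha w_\eta(x)|\le C_\alpha|\eta|\,\langle x\rangle^{1-|\alpha|}\prod_i\big(x_i/\langle x\rangle\big)^{N-\alpha_i}.\tag{8}$$

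*Proof.* Fix $s_1:=\varepsilon/4$, with $\varepsilon$ from Lemma A.2. For $\|x\|\le s_1$, (8) follows from that lemma and Cauchy's inequality on discs of radii $cx_i$.

For $\|x\|\ge s_1$, write $x=\omega/r$, with $\omega\in\mathcal S^{d-1}$ and $0<r\le r_1:=1/s_1$. By Lemma A.1,

$$\Theta(r,\omega):=rT(\omega/r)=I_d+\omega\omega'+O(|r|^{1+\kappa})\tag{9}$$

is holomorphic for $r$ in a sector $\{0<|r|<2r_1,\ |\arg r|<c\}$ and $\omega$ in a neighbourhood of $\mathcal S^{d-1}$ in the complex quadric $\{\omega'\omega=1\}$. At real arguments, $\Theta$ is bounded and $\Theta\succeq I_d$, since $T(x)\succeq\mathrm E\|x-Z\|I_d\succeq\|x\|I_d$. After narrowing the sector and the neighbourhood, the inverses and square roots below are therefore bounded and holomorphic.

*Step 1: the equation is regular as $r\to0$.* Let $\Pi:=I_d-\omega\omega'$. Split a symmetric matrix $M$ into the blocks $A=\omega'M\omega$, $B=\Pi M\omega$ and $\Gamma=\Pi M\Pi$, the last acting on $\omega^\perp$. If $M$ is positive definite, block inversion shows that $\|M^{-1}\omega\|=1/U$ if and only if

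$$A=U+K(U,B,\Gamma),\qquad K:=B'\Gamma^{-1}B+U\big\{(1+B'\Gamma^{-2}B)^{1/2}-1\big\}.$$

Let $A_0,B_0,\Gamma_0,U_0$ correspond to $\Theta$.

Write $w=v(r,\omega)/r$, and let $\nabla_S$ be the covariant derivative on the sphere. The polar form of the Hessian shows that $r\nabla^2w$ has blocks $r^4v_{rr}$, $r^3\xi_1$ and $r^2\xi_2$, where

$$\xi_1:=-\nabla_Sv_r,\qquad\xi_2:=\nabla_S^2v+(v-rv_r)\Pi .$$

As long as $T+\nabla^2w$ is positive definite, (1) is thus equivalent to

$$v_{rr}=G(r,\omega,\xi):=r^{-4}\big\{K(U_0,B_0+r^3\xi_1,\Gamma_0+r^2\xi_2)-K(U_0,B_0,\Gamma_0)\big\}.\tag{10}$$

Now $B_0=O(r)$ by (9), and $K$ vanishes to second order at $B=0$. So $K(U_0,B_0+r\Xi_1,\Gamma_0+\Xi_2)=O(r^2)$ for $\Xi$ in a fixed complex ball. By Schwarz's lemma with $\Xi=r^2\xi$, $G$ is bounded and holomorphic for $\xi$ in a fixed ball, uniformly in $r$. It vanishes at $\xi=0$.

*Step 2: the linear part factorizes.* Define tangent vector fields $a,b$ on the sphere by requiring $\Theta^{-1}\omega$ to be proportional to $\omega-ra$, and $\Theta^{-2}\omega$ to $\omega-rb$. They are real at real arguments, and are $O(r^\kappa)$ by (9).

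The linearization of (1) is $(\omega-rb)'(r\nabla^2w)(\omega-ra)=0$. Dividing by $r^4$ shows that (10) can be written $\mathcal Mv=G_2(r,\omega,\xi)$, where $|G_2|\le C|\xi|^2$ and

$$\begin{aligned}\mathcal Mv&=v_{rr}+(a+b)'\nabla_Sv_r+b'(\nabla_S^2v)a+(a'b)(v-rv_r)\\&=(\partial_r+\partial_b)(\partial_r+\partial_a)v-\partial_{\tilde a}v+(a'b)(v-rv_r).\end{aligned}\tag{11}$$

Here $\partial_a$ is differentiation along $a$, and $\tilde a:=\partial_ra+(\nabla_S)_ba$. By Cauchy's inequality, $\tilde a=O(r^{\kappa-1})$.

*Step 3: logarithmic coordinates.* Parametrize $\mathcal S^{d-1}\cap\mathcal O$ by

$$\omega_i=e^{y_i}\Big(\sum_je^{2y_j}\Big)^{-1/2},\qquad y\in\mathbb R^{d-1},\quad y_d:=0 .$$

For small $\delta$, this maps $\mathcal Y_\delta$ into our complex neighbourhood of the sphere.

By symmetry, $a_i$ is odd in $\omega_i$. So $a_i/\omega_i$ is holomorphic and, on a smaller neighbourhood, is $O(r^\kappa)$. Hence

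$$\partial_a=\sum_{i<d}\Big(\frac{a_i}{\omega_i}-\frac{a_d}{\omega_d}\Big)\partial_{y_i}$$

has coefficients $O(r^\kappa)$ on $\mathcal Y_\delta$. The same holds for $\partial_b$, and for $\partial_{\tilde a}$ with $O(r^{\kappa-1})$.

Put $v=\pi(\omega)^N\hat v$ and $u:=(\partial_r+\partial_a)\hat v$, and form $J$ from $(\hat v,u)$. The functions $\partial_{y_i}\log\pi(\omega)=1-d\,\omega_i^2$ are bounded and holomorphic. By (11), $\pi^{-N}\mathcal Mv$ therefore equals $(\partial_r+\partial_b)u$ plus a linear form in $(\hat v,\nabla_y\hat v,u)$ with coefficients $O(r^{\kappa-1})$.

With the convention $\partial_{y_d}:=-\sum_{i<d}\partial_{y_i}$, we have

$$x_i\partial_{x_i}=\partial_{y_i}-\omega_i^2\,r\partial_r.\tag{12}$$

Thus each spherical derivative costs at most one factor $\omega_i^{-1}$. It follows that $\xi$ is $\pi^{N-2}$ times a linear function of $J$ with bounded holomorphic coefficients. As $N\ge4$, $\pi^{-N}G_2$ is bounded, holomorphic and $O(|J|^2)$ for small $J$.

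Finally, put $t:=r_1^\kappa-r^\kappa\in[0,r_1^\kappa)$, so that $\partial_r=-\kappa r^{\kappa-1}\partial_t$. After division by $-\kappa r^{\kappa-1}$, the equations for $(\hat v,u)$ take the form (6), with bounded coefficients. The solution of Lemma A.2 provides data at $r=r_1$ that satisfy the assumptions of Lemma A.3. We obtain a solution for all $r\in(0,r_1]$, with $\hat v,\hat v_r=O(|\eta|)$ on a fixed strip.

*Step 4: higher derivatives.* By (10) and the first line of (11), $\hat v_{rr}=\hat G$, where $\hat G$ is a bounded holomorphic function of $r$ in the sector, of $y$, and of finitely many $y$-derivatives of $(\hat v,\hat v_r)$. It vanishes when these derivatives do.

Apply $(r\partial_r)^j$ to $r\partial_r\hat v=r\hat v_r$ and $r\partial_r\hat v_r=r\hat G$. Induction on $j$, with Cauchy's inequality on successively narrower strips, gives

$$(r\partial_r)^j\partial_y^\alpha\hat v=O(|\eta|)\qquad\text{for all }j,\alpha\text{ and real }y.$$

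By (12), this yields (8) for $\|x\|\ge s_1$. In particular, $T+\nabla^2w_\eta$ is positive definite for small $\eta$, so (1) holds.

The inner and outer solutions solve (10) with the same $(v,v_r)$ at $r=r_1$. All their derivatives therefore match there, and together they form a smooth function on $\mathcal O$. ∎

### A.5. From $w$ to a density

The inversion below is the analogue, for the kernel $\|y\|^3$, of the one used by Konen (2025) for spatial ranks.

**Lemma A.5.** *Let $w\in C^{N-1}(\mathbb R^d)$ satisfy $|\partial^\alpha w(x)|\le\varepsilon\langle x\rangle^{1-|\alpha|}$ for $|\alpha|<N$. Then there is $\sigma\in C^k(\mathbb R^d)$ with*

$$|\sigma(z)|\le C\varepsilon\langle z\rangle^{-d-2},\qquad\int\sigma(z)\,dz=0,\qquad\int z\sigma(z)\,dz=0,\qquad\tau*\sigma=\nabla^2w .$$

*Proof.* A dyadic partition of unity gives $w(x)=\sum_{j\ge0}2^j\phi_j(2^{-j}x)$, where the $\phi_j$ are supported in a fixed ball and have $C^{N-1}$ norm at most $C\varepsilon$.

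Write $d+3=2m+e$, with $e\in\{0,1\}$. Iterating $\Delta\|y\|^a=a(a+d-2)\|y\|^{a-2}$ shows that $\Delta^m\|y\|^3$ is a nonzero multiple of the Dirac mass if $e=0$. If $e=1$, it is a nonzero multiple of $\|y\|^{1-d}$, which is, up to a constant, the kernel of $(-\Delta)^{-1/2}$ (Stein (1970), Chapter V).

Put $\psi_j:=c_d\Delta^m(-\Delta)^{e/2}\phi_j$. Since $N-1=d+k+4$, the $C^k$ norm of $\psi_j$ is at most $C\varepsilon$. If $e=0$, $\psi_j$ is supported in the fixed ball. If $e=1$, then, outside that ball, $(-\Delta)^{1/2}\phi_j$ is a multiple of $\|\cdot\|^{-d-1}*\phi_j$, so its derivatives of order $l$ are $O(\varepsilon\|z\|^{-d-1-l})$ at infinity. In both cases,

$$|\psi_j(z)|\le C\varepsilon\langle z\rangle^{-2d-3}.$$

This decay justifies integrating by parts. We find that $\psi_j$ has zero mass and zero mean and that, for the appropriate $c_d\neq0$, $\frac13\|\cdot\|^3*\psi_j=\phi_j$. Hence $\tau*\psi_j=\nabla^2\phi_j$.

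Let $\sigma_j(z):=2^{-j(d+2)}\psi_j(2^{-j}z)$ and $\sigma:=\sum_j\sigma_j$. The series converges in $C^k$. Splitting it at $2^j\approx\langle z\rangle$ gives the pointwise bound. Since $\int\langle z\rangle|\sigma_j(z)|\,dz\le C\varepsilon2^{-j}$, the three identities follow by summing term by term. ∎

### A.6. Conclusion

*Proof of Theorem 2.1.* Extend the function $w_\eta$ of Lemma A.4 by zero outside $\mathcal O$. By (8), its derivatives of order less than $N$ tend to zero at the boundary of $\mathcal O$. The extension therefore satisfies the assumptions of Lemma A.5, with $\varepsilon=C|\eta|$, and solves (1) on all of $\mathbb R^d$.

Let $\sigma_\eta$ be given by that lemma, and put $f_\eta:=f+\sigma_\eta$. By (A2), $|\sigma_\eta|\le C|\eta|f$. For small $\eta$, $f_\eta$ is thus a positive $C^k$ probability density. The corresponding measure $P_\eta$ has mean zero, and $T_{P_\eta}=T+\nabla^2w_\eta$. With (1), this proves (i) and (ii).

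By (3), the $w_\eta$ are pairwise distinct in every neighbourhood of the origin. They vanish outside $\mathcal O$, so their Hessians are distinct, and hence so are the $P_\eta$.

Let $\eta\ne0$. If $P_\eta$ were centrally symmetric, $\nabla^2w_\eta$ would be even. As it vanishes outside $\mathcal O$, it would vanish everywhere, a contradiction.

If $P_\eta$ and $P$ had the same expectile function, then $R_{P_\eta}=R_P$ near the origin, so $(\nabla^2w_\eta)R_P=0$ there. Then $\nabla w_\eta$ would be constant along the solutions of $\dot x=-R_P(x)$. These converge to the origin, because $x'R_P(x)\ge c\|x\|^2$ locally. So $w_\eta$ would vanish near the origin, contradicting (3). This proves (iii). ∎

*Proof of Corollary 2.1.* The depth is invariant under rigid motions, so take $m=0$ and $\Sigma$ diagonal. The densities in (i) and (ii) are even in each coordinate and satisfy (A1)–(A2). They are strictly decreasing functions of $z'\Sigma^{-1}z$. Let $z^*$ be $z$ with coordinates $i$ and $j$ exchanged. If $\Sigma_{ii}>\Sigma_{jj}$, then

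$$\mathrm E\Big[\frac{Z_i^2-Z_j^2}{\|Z\|}\Big]=\frac12\int\frac{z_i^2-z_j^2}{\|z\|}\,\{f(z)-f(z^*)\}\,dz>0 .$$

Hence (A3) holds, and Theorem 2.1 applies.

A measure invariant under sign changes is a weak limit of finite Gaussian mixtures $G$ with the same invariance. Each $(1-\varepsilon)G+\varepsilon t_2(0,\Sigma)$ satisfies (A1)–(A2). Its matrix $\mathrm E[ZZ'/\|Z\|]$ is diagonal and affine in $\varepsilon$, with three distinct entries at $\varepsilon=1$. So (A3) holds for all but finitely many $\varepsilon\in(0,1)$, and we let $\varepsilon\to0$. ∎

## Appendix B: Proofs for Section 3

The following lemma is a variant of the fact that a smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient (Boulmezaoud, Cieutat and Daniilidis (2018)).

**Lemma B.1.** *Let $h_1,h_2$ be continuous on $\mathbb R^d$, zero at the origin, positive and $C^1$ elsewhere, and tend to infinity at infinity. If $\|\nabla h_1\|=\|\nabla h_2\|>0$ off the origin, then $h_1=h_2$.*

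*Proof.* Follow a maximal solution of $\dot x=-\nabla h_1/\|\nabla h_1\|^2$ from $x_0\ne0$. Along it, $h_1$ decreases at unit rate, so it stays bounded and tends to the origin at time $h_1(x_0)$. Meanwhile $h_2$ decreases at rate at most one. Hence $h_2(x_0)\le h_1(x_0)$, and the reverse inequality follows by symmetry. ∎

*Proof of Theorem 3.1.* The mean is the only point of depth one, so we may assume $m_P=m_Q=0$. The map $x\mapsto\mathrm E[\|x-Z\|-\|Z\|]$ determines $P$ (Koltchinskii (1997)), and $\mathrm{tr}\,T_P(x)=(d+1)\mathrm E\|x-Z\|$. It thus suffices to show that $T_P=T_Q$. The function

$$\Phi_P(x):=\mathrm E\big[\tfrac13\|x-Z\|^3-\tfrac13\|Z\|^3+\|Z\|Z'x\big]$$

is $C^2$ with Hessian $T_P$, and vanishes at the origin together with its gradient. It is strongly convex, since $\inf_x\mathrm E\|x-Z\|>0$. Define $\Phi_Q$ likewise.

(i) We have $\|R_Q(x)\|=\|R_P(x)\|=g(\|x\|)$, where $g$ is continuous, $0<g\le1$ on $(0,\infty)$, and $g(s)\ge cs$ near zero. Put $\varphi(s):=\int_0^s2t/g(t)\,dt$.

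The map $\nabla\Phi_Q$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its inverse $x(y)$ satisfies $\nabla_y\|x(y)\|^2=R_Q(x(y))$. So $y\mapsto\varphi(\|x(y)\|)$ has a gradient of norm one off the origin, and equals $\|y\|$ by Lemma B.1.

In other words, $\|\nabla\Phi_Q(x)\|=\varphi(\|x\|)$. A second application of the lemma gives $\Phi_Q(x)=\int_0^{\|x\|}\varphi(s)\,ds$. The same argument applies to $P$, so $\Phi_P=\Phi_Q$.

(ii)–(iii) Let $w:=\Phi_Q-\Phi_P$. It is real-analytic outside a finite set, by inspection in case (ii) and by Lemma A.1 in case (iii). Near the origin, it is the sum of an analytic function and $c_0\|x\|^3$, for some real $c_0$.

Letting $x\to0$ along rays in (1) gives $T_P(0)^{-2}=T_Q(0)^{-2}$. Hence $\nabla^2w(0)=0$. After a rotation, $T_P(0)^{-1}=\Lambda$ is diagonal. Since $R_P-R_Q=T_Q^{-1}(\nabla^2w)R_P$, equality of the depths gives

$$(R_P+R_Q)'\,T_Q^{-1}(\nabla^2w)R_P=0 .$$

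Suppose that $w$ does not vanish near the origin. Its lowest-degree homogeneous part $h$ has degree at least three and satisfies $(\Lambda^2x)'(\nabla^2h)\Lambda x=0$.

If $c_0\ne0$, the even part $c_0\|x\|^3$ of $h$ satisfies the same equation. This is impossible, because $(\Lambda^2x)'\tau(x)\Lambda x>0$ for $x\ne0$. So $h$ is a polynomial. But (2) gives $\chi(n)>0$ for every multi-index with $|n|\ge2$, which forces $h=0$.

Thus $w$ vanishes near the origin. The complement of a finite set is connected for $d\ge2$, so $w$ vanishes everywhere. ∎

## Appendix C: Proofs for Section 4

*Proof of Theorem 4.1.* Assume $m_P=0$, and put $T=T_P(x)$, $X=T^{-1}x$ and $Y=T^{-2}x$. We first show that

$$\|X\|\le\tfrac12\qquad\text{and}\qquad2\|x\|\|Y\|\le\|X\|.\tag{13}$$

Dividing $x$ and $Z$ by $\mathrm E\|x-Z\|$ changes neither $X$ nor $\|x\|\|Y\|$. So assume $\mathrm E\|x-Z\|=1$. Then $T=I_d+S$, where $S:=\mathrm E[(x-Z)(x-Z)'/\|x-Z\|]$ has eigenvalues $s_i\ge0$ summing to one.

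Since $x=\mathrm E[x-Z]$, the Cauchy–Schwarz inequality gives $xx'\preceq S$. In an eigenbasis of $S$, we can therefore write $x_i^2=p_is_i$, with $p_i\ge0$ and $\sum_ip_i\le1$. Hence

$$\|X\|^2=\sum_i\frac{p_is_i}{(1+s_i)^2}\le\frac14,$$

that is, $\|R_P\|\le1$. With $g(s):=s/(1+s)^4$, we also get

$$\|X\|^2-4\|x\|^2\|Y\|^2\ge\sum_{i,j}p_ip_j\,g(s_i)\{(1+s_i)^2-4s_j\}.$$

The diagonal terms are nonnegative. For $i\ne j$, let $s:=s_i\ge t:=s_j$, so that $s+t\le1$. Then $(1+s)^2-4t\ge4(s-t)$. Since $(1-t)^2\ge1-2t\ge s-t$, also $(1+t)^2-4s\ge-3(s-t)$. The terms $(i,j)$ and $(j,i)$ thus add up to at least

$$p_ip_j(s-t)\{4g(s)-3g(t)\}.$$

As $g$ is unimodal, $g(s)\ge\min\{g(t),g(1-t)\}$. On $(0,1/2]$, the logarithmic derivative of $g(t)/g(1-t)$ is $1/v-12/(2+v)$, with $v=t(1-t)$. The ratio is therefore largest at $v=2/11$, that is, at $t=(1-\sqrt{3/11})/2$, where it equals $1.281\ldots<4/3$. Hence $4g(s)\ge3g(t)$, and (13) follows.

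The third derivative of $\|y\|^3/3$ in a unit direction $h$ is $3c-c^3$, with $c=h'y/\|y\|$, and has modulus at most $2$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal (Banach (1938)). So $\tau$, and hence $T_P$, is $2$-Lipschitz for the operator norm.

Along $x=su$, $X$ is then locally Lipschitz in $s$, and for almost every $s>0$,

$$\frac s2\,\frac{d}{ds}\|X\|^2=\|X\|^2-s\,Y'\frac{dT}{ds}X\ge\|X\|\big(\|X\|-2\|x\|\|Y\|\big)\ge0$$

by (13). Since $D_P=1-2\|X\|$, the result follows. ∎
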